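# The limit distribution of the sampling error in ensemble Kalman parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kovalenko, Mannseth and Nævdal found the sampling error distribution of one ensemble Kalman filter (EnKF) update with a Gaussian forecast. We find what the errors of infinitely many updates add up to. The filter estimates $p$ static parameters with $N_e$ members from $N_d$ data per step, and fresh additive model errors enter the predicted data. The spread is maintained by additive inflation or redrawing, with variance of order $k^{-\alpha}$ at step $k$, where $0<2/(N_e-N_d)<\alpha\le1$. The forward models are smooth and may be nonlinear. Their misfits must be asymptotically quadratic, with a positive long-run average $L$ of quadratic growth. The model errors need all moments and bounded marginal densities, but need not be Gaussian.

For negligible measurement errors, we prove that the ensemble mean converges in distribution if and only if $p<2(N_e-N_d-1)$. The limit density is then proportional to $L^{-(N_e-N_d-1)}$, whatever the amount of inflation. Above the threshold, the mean diverges almost surely. We also treat damping and measurement errors. As a consequence, for a class of nonlinear regression problems with unknown noise level, the ensemble mean at an explicit finite ensemble size is asymptotically an exact draw from the Bayesian posterior.

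## 1 Introduction

A producing reservoir supplies data throughout its life, and one expects a history matching method to keep improving as the data accumulate. The EnKF [8] is widely used for such continuous updating [19]. Each update, however, estimates a gain from a small sample and commits a Monte Carlo error. A user needs to know how these errors accumulate at the ensemble size that is actually affordable.

Let $\mu\in\mathbb R^p$ be a vector of static parameters. At step $k$, we are given data $d_k\in\mathbb R^{N_d}$ and a forward model $g_k$. The members $\mu_{i,k}$ produce the predicted data

$$z_{i,k}=g_k(\mu_{i,k})+\eta_{i,k},\qquad i=1,\dots,N_e, \tag{1}$$

where the $\eta_{i,k}$ are simulated model errors. We allow these to be used either as drawn or after subtraction of their sample mean. Let $m_k$ and $\bar z_k$ be the ensemble means of the parameters and of the predicted data. The deviations from these means form the columns of $X_k$ and $Z_k$.

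Put $n=N_e-1$, let $R\ge0$ be the measurement error covariance, and define

$$\Psi(Z)=Z^T(ZZ^T+nR)^{-1}.$$

The ensemble Kalman gain is $X_k\Psi(Z_k)$, and the analysis step is

$$m_{k+1}=m_k+aX_k\Psi(Z_k)(d_k-\bar z_k),\qquad X_k^a=X_k\big[I-a(2-a)\Psi(Z_k)Z_k\big]^{1/2}. \tag{2}$$

Here $a\in(0,1]$ is a damping factor [9], and $a=1$ is the usual choice. For $R\ne0$, Eq. 2 is a square root update. For $R=0$, it is the ordinary update $\mu_{i,k}^a=\mu_{i,k}+aX_k\Psi(Z_k)(d_k-z_{i,k})$. The case $R=0$ also covers filters that simulate the measurement errors and compute the gain from the joint sample [21].

The analysis reduces the parameter spread, so practical schemes restore it; see, e.g., [1]. We use

$$X_{k+1}=\rho X_k^a+(\gamma_k\Gamma_k)^{1/2}\,\Xi_k,\qquad 0\le\rho\le1, \tag{3}$$

where $\Xi_k$ is a standardized noise matrix whose columns sum to zero. The choice $\rho=1$ is additive inflation. The choice $\rho=0$ redraws the ensemble around its mean with covariance $\gamma_k\Gamma_k$.

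Kovalenko, Mannseth and Nævdal [13] studied one update with a Gaussian forecast and $R=0$. They expressed the squared sampling error as a ratio of $\chi^2$-type variables, governed by $p$ and $N_e-N_d$. They named several time steps, measurement errors and realistic forecasts as the extensions of interest.

Other analyses give large-ensemble limits over a finite horizon [16], or finite-horizon bounds for redrawn ensembles [2]. Time-uniform error bounds are known for linear Gaussian models with nondegenerate model noise [4, 5] or with hyperbolic noise-free dynamics [3]. Both conditions exclude static parameters. The amount of data that a single analysis can absorb is discussed in [10], and noisy forward models are studied at the mean-field level in [6].

In the present paper, the ensemble size and the data record are fixed, so all randomness in $m_k$ is sampling error. Under assumptions (A1)–(A4) below, with $R=0$ and $a=1$, we show that the distribution of $m_k$ converges to

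$$\pi(d\mu)\propto L(\mu)^{-(N_e-N_d-1)}\,d\mu \tag{4}$$

whenever this measure is finite. Here $L$ is the long-run mean square misfit. If the measure is infinite, there is no limit distribution. The exponent is the same for all admissible forward models, model error distributions and inflation schedules. In particular, supplying the exact Kalman covariance at every step does not make the filter consistent. We know of no earlier exact limit distribution for a finite EnKF with a nonlinear forward model.

The proof shows that $m_k$ follows a diffusion whose noise variance is proportional to $L$. Such diffusions, and their invariant densities, are known as models of stochastic gradient descent [18, 22]. The passage from a recursion with decreasing steps to a diffusion follows the approach of [14, 15]. The new ingredient is a distribution-free identity, Eq. 10, that ties the drift of the EnKF to its sampling noise.

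Section 2 contains the random matrix results. Section 3 derives the limit distribution. Section 4 applies it to three examples, and Section 5 lists the remaining questions.

## 2 Some properties of exchangeable random matrices

Throughout, $c$ and $C$ denote positive deterministic constants that may change from line to line. We assume $N_e\ge N_d+3$ and the following.

**(A1)** The model errors, as drawn, are independent copies of a vector $\eta$ with finite moments of all orders. The variables $v^T\eta$, $|v|=1$, have densities bounded by a common constant.

Call a matrix *centered* if its columns sum to zero. Let $\Pi=I-\mathbf 1\mathbf 1^T/N_e$ and $Y=(\eta_1,\dots,\eta_{N_e})\Pi$. Let $\zeta$ be the sample mean of the errors used in Eq. 1. Thus $\zeta=N_e^{-1}\sum_i\eta_i$ or $\zeta=0$.

We first consider $Z=Y+B$, where $B$ is deterministic and centered, and bound $\sigma(Z)=\min_{|v|=1}|Z^Tv|$ from below. If $\sigma(Z)\le t$, all the points $\eta_i+B_i$ lie within $t$ of a hyperplane. Project them onto it, and choose projected points that span a simplex of maximal volume in their affine hull. By Cramer's rule, all barycentric coordinates with respect to this simplex have modulus at most one. Hence every original point is within $(N_d+1)t$ of the affine hull of some $N_d$ of the original points.

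Given $N_d$ of the points, the remaining ones fall into such a slab independently, each with probability at most $Ct$. A union bound gives

$$\mathbb P(\sigma(Z)\le t)\le Ct^{N_e-N_d}, \tag{5}$$

uniformly in $B$. By Hölder's inequality, $\sigma(Z)^{-q}$ times any polynomial in the errors has uniformly bounded absolute expectation when $q<N_e-N_d$. In particular, $q=5/2$ is allowed.

Next, write $S=ZZ^T+nR$ and $\Psi=\Psi(Z)$. We have $0\le\Psi Z\le I$ and $\Psi^T\Psi\le S^{-1}\le\sigma(Z)^{-2}I$. Differentiation gives

$$D\Psi(Z)[B]=(I-\Psi Z)B^TS^{-1}-\Psi B\Psi. \tag{6}$$

The derivative of $\Psi Z$ is $\Psi B(I-\Psi Z)$ plus its transpose, and that of $S^{-1}$ is $-S^{-1}B\Psi$ plus its transpose. Therefore $\|D^j\Psi(Z)\|\le C\sigma(Z)^{-j-1}$ for $j=0,1,2$. With $\sigma=\min(\sigma(Y),\sigma(Z))$, it follows that

$$\begin{aligned}\|\Psi(Z)-\Psi(Y)\|&\le C\sigma^{-3/2}\|B\|^{1/2},\\ \|\Psi(Z)-\Psi(Y)-D\Psi(Y)[B]\|&\le C\sigma^{-5/2}\|B\|^{3/2}.\end{aligned} \tag{7}$$

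Indeed, Taylor's formula applies if $\|B\|\le\sigma/2$, and otherwise each term can be bounded separately.

We now use the symmetry between the members. If $x,y\in\mathbb R^{N_e}$ have zero sum, the average of $xy^T$ over simultaneous permutations of the coordinates is $(x^Ty)\Pi/n$. Permuting the errors preserves their joint distribution. It permutes the rows of $\Psi(Y)$ and the columns of $Y$, and leaves $\zeta$ and $YY^T$ unchanged.

For the rest of this section, evaluate $\Psi$ and $S$ at $Y$, and define

$$W=\Psi^T\Psi,\qquad \widetilde W=(n-\operatorname{tr}Y\Psi)S^{-1}-W,\qquad \tau=\mathbb E\operatorname{tr}Y\Psi\in(0,N_d].$$

Let $X$ be a deterministic centered $p\times N_e$ matrix, and let $\hat P=XX^T/n$. Let $\delta=e-\zeta$ with $e$ deterministic. Averaging over permutations gives

$$\mathbb E[X\Psi\delta]=0,\qquad \mathbb E[X\Psi\delta\delta^T\Psi^TX^T]=\mathbb E[\delta^TW\delta]\,\hat P,\qquad \mathbb E[X\Psi YX^T]=\tau\hat P. \tag{8}$$

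For a deterministic $N_d\times p$ matrix $H$, Eq. 6 gives

$$X\,D\Psi(Y)[HX]\,\delta=X(I-\Psi Y)X^TH^TS^{-1}\delta-\sum_{j=1}^{N_d}X(\Psi e_j)(\Psi\delta)^TX^TH^Te_j,$$

where the $e_j$ are the coordinate vectors. The first term averages to $(n-\operatorname{tr}Y\Psi)\hat PH^TS^{-1}\delta$, and the sum averages to $\hat PH^TW\delta$. Thus

$$\mathbb E\big[X\,D\Psi(Y)[HX]\,\delta\big]=\hat PH^T\,\mathbb E[\widetilde W\delta]. \tag{9}$$

Finally, $\operatorname{tr}Y\Psi\le N_d$ and $W\le S^{-1}$, and both are equalities if $R=0$. With $\kappa=N_e-N_d-2$, we obtain

$$\widetilde W\ge\kappa W,\qquad\text{and}\qquad \widetilde W=\kappa W\ \text{ if }R=0. \tag{10}$$

## 3 Limit distribution of the sampling error

The initial ensemble is arbitrary and deterministic. We write $x_k\prec y_k$ if $x_k=O(k^\varepsilon y_k)$ for every $\varepsilon>0$. For random sequences, bounds as $k\to\infty$ hold almost surely, with possibly random constants. Put $\langle\mu\rangle=1+|\mu|$, and fix some $\theta\in(0,1/2]$.

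**(A2)** We have $\gamma_k=k^{-\alpha}$ with $2/(N_e-N_d)<\alpha\le1$. The $\Gamma_k$ are deterministic covariance matrices, and $\Gamma_k=\Gamma+O(k^{-\theta})$ with $\Gamma>0$. The $\Xi_k$ are obtained by centering matrices of i.i.d. entries with mean zero, variance one and all moments finite. They are i.i.d. and independent of the model errors.

With $\delta_k(\mu)=d_k-g_k(\mu)-\zeta$, define the misfits

$$\ell_k(\mu)=\mathbb E[\delta_k(\mu)^TW\delta_k(\mu)],\qquad \tilde\ell_k(\mu)=\mathbb E[\delta_k(\mu)^T\widetilde W\delta_k(\mu)]. \tag{11}$$

For $R=0$, we have $\tilde\ell_k=\kappa\ell_k$. If also $\eta\sim\mathcal N(0,Q)$ and $\zeta=0$, then $\mathbb EW=Q^{-1}/\kappa$, and $\kappa\ell_k$ is the usual weighted sum of squares.

**(A3)** Each $g_k$ is twice continuously differentiable. There are numbers $b_k\ge1$, with $b_k\prec1$ and $\sum_{j\le k}b_j^2=O(k)$, and matrices $A_k$ such that for all $\mu$,

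$$|d_k-g_k(0)|,\ \|Dg_k(\mu)\|,\ \|D^2g_k(\mu)\|\le b_k,\qquad |\nabla\ell_k(\mu)-A_k\mu|\le b_k^2\langle\mu\rangle^{1-\theta}.$$

The last bound also holds for $\tilde\ell_k$, with some matrices $\tilde A_k$.

**(A4)** There is a $C^1$ function $L\ge c\langle\mu\rangle^2$ such that, uniformly in $1\le h\le k$,

$$\Big\|\sum_{j=k}^{k+h-1}(\ell_j-L)\Big\|_*\prec h^{1-\theta},\qquad\text{where }\ \|\ell\|_*=\sup_\mu\Big(\frac{|\ell(\mu)|}{\langle\mu\rangle^2}+\frac{|\nabla\ell(\mu)|}{\langle\mu\rangle}\Big).$$

The $\tilde\ell_k$ have an average $\tilde L$ in the same sense.

The last bound in (A3) concerns only the behavior at infinity. After enlarging $b_k$ by a constant factor, it holds if $|g_k|\le b_k$, or if $\|Dg_k(\mu)-H_k\|\le b_k\langle\mu\rangle^{-\theta}$ for some matrix $H_k$. The function $L$ may have many local minima, and the data need not come from the model.

We record two consequences. First, $\ell_k/\langle\mu\rangle^2$ and $\nabla\ell_k/\langle\mu\rangle$ are Hölder continuous functions of $u=\mu/\langle\mu\rangle$ in the unit ball, with norm at most $Cb_k^2$. Indeed, each is a polynomial in $u$ plus a remainder that is $Cb_k^2$-Lipschitz in $\mu$ and bounded by $Cb_k^2(1-|u|)^\theta$. For two points $u$ at distance $t$, use the Lipschitz bound if both have $1-|u|\ge t^{1/3}$, and the other bound otherwise. This gives the exponent $\theta/3$. The same holds for $\tilde\ell_k$.

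Second, $L$ and $\tilde L$ are limits of averages over $k\le j<2k$, so they inherit these properties with $b_k$ replaced by a constant. Their gradients are locally Lipschitz, and

$$\mu^T\nabla\tilde L(\mu)=2\tilde L(\mu)+o(|\mu|^2),\qquad |\mu|\to\infty. \tag{12}$$

The averaging condition in (A4) holds for periodic records. It also holds for almost every record of independent pairs $(d_k,g_k)$ with a periodic distribution, if they satisfy the bounds in (A3) and $b_k$ has all moments. To see this, apply Rosenthal's inequality on a grid of polynomially many points $u$, followed by the Borel–Cantelli lemma and Hölder continuity.

### 3.1 A single update

Let $\mathbb E_k$ denote expectation given everything drawn before the errors $\eta_{i,k}$. We omit the index $k$ in this subsection and suppose that $b\|X\|\le1$.

With $H=Dg(m)$, Taylor's formula gives

$$Z=Y+B,\qquad B=HX+O(b\|X\|^2),\qquad d-\bar z=\delta(m)+O(b\|X\|^2).$$

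Here $B$ and both remainders are known before the errors are drawn. Insert these expressions into the increment $\Delta=aX\Psi(Z)(d-\bar z)$ of the mean. We control the remainders by Eqs. 5 and 7 and compute the main terms by Eqs. 8 and 9. Since $\nabla\tilde\ell(m)=-2H^T\mathbb E[\widetilde W\delta(m)]$, the result is

$$\begin{aligned}
\mathbb E_k\Delta&=-\tfrac a2\hat P\nabla\tilde\ell(m)+O\big((b\|X\|)^{5/2}\langle m\rangle\big),\\
\mathbb E_k\Delta\Delta^T&=a^2\ell(m)\hat P+O\big((b\|X\|)^{5/2}\langle m\rangle^2\big),\\
\mathbb E_k|\Delta|^q&\le C(b\|X\|\langle m\rangle)^q,\qquad 0<q<N_e-N_d.
\end{aligned} \tag{13}$$

In the same way,

$$\mathbb E_k\big[X^a(X^a)^T/n\big]=\big(1-a(2-a)\tau/n\big)\hat P+O\big((b\|X\|)^{5/2}\big). \tag{14}$$

All constants in Eqs. 13 and 14 are deterministic and independent of $k$, $m$ and $X$.

### 3.2 The ensemble spread

Let $s_k=\operatorname{tr}X_kX_k^T$. Without any restriction on the size of $X_k$, the analysis decreases $s_k$ by at least

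$$a(2-a)\,\|X_kZ_k^T\|^2\big/\|Z_kZ_k^T+nR\|.$$

Choose an entry $x$ of $X_k$ of largest modulus, say in column $i$. Given the other errors, one entry of $X_kZ_k^T$ is a constant plus $x$ times the first coordinate of the $i$th error drawn. By (A1), with conditional probability at least $1/2$, we therefore have both $\|X_kZ_k^T\|^2\ge cs_k$ and $\|Z_kZ_k^T+nR\|\le C(1+b_k^2s_k)$.

The noise in Eq. 3 has mean zero. Hence, for every integer $r\ge1$,

$$\mathbb E_ks_{k+1}^r\le s_k^r-\frac{c\,s_k^r}{1+b_k^2s_k}+C\gamma_ks_k^{r-1}+C\gamma_k^r.$$

Note that $b_k^2\gamma_k\to0$. For large $k$, the third term is absorbed by the second if $s_k/\gamma_k$ exceeds a large constant, and by the fourth otherwise. Thus

$$\mathbb Es_{k+1}^r\le\mathbb Es_k^r-c\,\mathbb E\frac{s_k^r}{1+b_k^2s_k}+C\gamma_k^r. \tag{15}$$

Summing with $r>1/\alpha$ shows that all moments of $s_k$ are bounded. For small $\varepsilon>0$, the contribution of $\{s_k>k^\varepsilon\}$ to any moment then decays faster than every power of $k$. Equation 15 becomes

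$$\mathbb Es_{k+1}^r\le(1-ck^{-2\varepsilon})\,\mathbb Es_k^r+C\gamma_k^r.$$

It follows that $\mathbb Es_k^r\prec\gamma_k^r$ for every $r$, and by the Borel–Cantelli lemma $s_k\prec\gamma_k$. In particular, $b_k\|X_k\|\le1$ eventually, so Eqs. 13 and 14 apply. Combining Eqs. 3 and 14, we obtain the following.

**Lemma 1** *The matrices $P_k=X_kX_k^T/(n\gamma_k)$ satisfy $\|P_k\|\prec1$ and*

$$P_{k+1}-P=\omega(P_k-P)+D_{k+1}+O(k^{-c}), \tag{16}$$

*where $\omega=\rho^2(1-a(2-a)\tau/n)<1$ and $P=\Gamma/(1-\omega)$. The $D_k$ are martingale differences, and $\mathbb E\|D_k\|^r\prec1$ for every $r$.*

### 3.3 Accumulation of the errors

Put $t_k=\sum_{j<k}\gamma_j$ and $u_k=m_k/\langle m_k\rangle$. Define the operator

$$\mathcal Lf=-\frac a2\nabla\tilde L^TP\nabla f+\frac{a^2}2L\operatorname{tr}(PD^2f). \tag{17}$$

Let $\mathcal C$ be the class of smooth functions that equal an affine function of $\log|\mu|$ outside some ball. It contains $C_c^\infty$. For $f\in\mathcal C$, the functions $\langle\mu\rangle^jD^jf$, $j=1,2,3$, are bounded and Lipschitz in $u$. In particular, $\mathcal Lf$ is bounded.

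We first remove the large steps. By (A2), we can choose $q\in(2/\alpha,N_e-N_d)$ and $c_0>0$ with $(\alpha/2-c_0)q>1$. Let $v_k=(m_{k+1}-m_k)/\langle m_k\rangle$, and let $I_k$ be the indicator of $|v_k|\le k^{-c_0}/2$. The last line of Eq. 13 gives

$$\mathbb E_k\big[(1+|v_k|^2)(1-I_k)\big]\prec k^{-(\alpha/2-c_0)q}.$$

The left side is therefore summable and is $O(\gamma_kk^{-c})$. By the conditional Borel–Cantelli lemma, $I_k=1$ eventually. Consequently, $|u_{k+1}-u_k|=O(k^{-c_0})$.

Fix $f\in\mathcal C$. Let $M$ be the martingale obtained by summing the terms $I_k(f(m_{k+1})-f(m_k))$ minus their conditional means, and let $\Lambda$ be its predictable quadratic variation. Taylor's formula and Eq. 13 give

$$\mathbb E_k\big[I_k(f(m_{k+1})-f(m_k))\big]=\gamma_k\operatorname{tr}\big(G_k(u_k)P_k\big)+O(\gamma_kk^{-c}),$$

$$\Lambda_{k+1}-\Lambda_k\le C\gamma_k\,\frac{\ell_k(m_k)}{\langle m_k\rangle^2}\operatorname{tr}P_k+O(\gamma_kk^{-c}).$$

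Here $G_k=-\frac a2\nabla f\,\nabla\tilde\ell_k^T+\frac{a^2}2\ell_kD^2f$, regarded as a function of $u$. Its Hölder norm is $\prec1$. Define $G$ in the same way from $L$ and $\tilde L$, so that $\mathcal Lf=\operatorname{tr}(GP)$.

It remains to replace $G_k$ by $G$ and $P_k$ by $P$. Divide the integers into consecutive blocks $[l,l+h)$ with $h=\lceil l^{c_0/2}\rceil$. Within a block, $u_j=u_l+O(l^{-c_0/2})$ and $\gamma_j=\gamma_l(1+O(l^{-c}))$. Freezing these two quantities changes the sum over the block by $O(l^{-c})\gamma_lh$. By (A4),

$$\Big\|\sum_{j=l}^{l+h-1}\big(G_j(u_l)-G(u_l)\big)\Big\|\prec h^{1-\theta}.$$

By Eq. 16,

$$P_j-P=\omega^{j-l}(P_l-P)+\sum_{i=l+1}^j\omega^{j-i}D_i+O(l^{-c}).$$

Insert this into $\sum_j\operatorname{tr}(G_j(u_l)(P_j-P))$. The first term contributes $\prec1$, and the last contributes $O(l^{-c})h$. The middle term gives a martingale sum whose coefficients are known at time $l$ and have a deterministic bound $\prec1$. It is $\prec h^{1/2}$ by Burkholder's inequality and the Borel–Cantelli lemma.

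Each complete block thus contributes an error $O(l^{-c})\gamma_lh$. An incomplete block contributes $\prec\gamma_lh=O(l^{-c})$. The same argument applies to the bound for $\Lambda$, with $\ell_kI/\langle\mu\rangle^2$ in place of $G_k$. We have proved the following.

**Lemma 2** *For $f\in\mathcal C$, there is a martingale $M$ with increments bounded by $Ck^{-c_0}$ such that, almost surely and uniformly in $l\ge k$,*

$$\begin{aligned}f(m_l)-f(m_k)&=\sum_{j=k}^{l-1}\gamma_j\mathcal Lf(m_j)+M_l-M_k+O(k^{-c})(1+t_l-t_k),\\ \Lambda_l-\Lambda_k&\le C(t_l-t_k)+O(k^{-c})(1+t_l-t_k).\end{aligned} \tag{18}$$

Since $t_k\to\infty$, the strong law for martingales gives $M_k=o(t_k)$. With $\pi_k=t_k^{-1}\sum_{j<k}\gamma_j\delta_{m_j}$ denoting the weighted empirical distribution of the means, we obtain

$$f(m_k)/t_k=\pi_k(\mathcal Lf)+o(1)\quad\text{almost surely}. \tag{19}$$

### 3.4 Convergence and escape

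The diffusion generated by $\mathcal L$ is nondegenerate. Its stochastic differential equation has locally Lipschitz coefficients of linear growth. It therefore does not explode, and its martingale problem is well posed. Let $T_t$ be its semigroup. We use the following classical facts; see [12, Chaps. 3–4] and [7, Theorem 4.9.17].

- An invariant probability $\pi$ exists if $\mathcal LV\le-c$ outside a ball for some smooth $V\ge0$.
- If $\pi$ exists, it is unique, has a density and charges every nonempty open set. Moreover, $T_t\varphi\to\pi(\varphi)$ locally uniformly for every bounded continuous $\varphi$.
- A probability that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is invariant.

A linear change of $\mu$ preserves the form of the filter and of the assumptions. We may therefore take $P=I$ in this subsection. Define

$$w(\mu)=\frac{\mu^T\nabla\tilde L(\mu)}{aL(\mu)}.$$

This function is bounded and continuous, and $w(0)=0$. Choose $V\in\mathcal C$ with $V\ge0$ and $V=\log|\mu|$ for large $|\mu|$. For such $\mu$,

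$$\mathcal LV=\frac{a^2L}{2|\mu|^2}\,(p-2-w). \tag{20}$$

**Case I: $\liminf_{|\mu|\to\infty}w>p-2$.** There are $c_1,V_0>0$ with $\mathcal LV\le-2c_1$ on $\{V>V_0\}$. Hence $\pi$ exists.

We first show that $(m_k)$ is tight. If $V(m_k)>V_0$, apply Eq. 18 from the beginning of the current excursion above $V_0$. The increments of $V(m_j)$ tend to zero. The error term between $j$ and $k$ is at most a finite random constant plus $c_1(t_k-t_j)$. Thus, for an almost surely finite variable $U$ that does not depend on $k$,

$$V(m_k)\le U+\max_{j\le k}\big[M_k-M_j-c_1(t_k-t_j)\big].$$

For large $A$, the bounds $\Lambda_l-\Lambda_j\le A(1+t_l-t_j)$ hold for all $j\le l$ with probability close to one. Since $\Lambda$ is predictable, we may stop $M$ just before their first failure. For the stopped martingale, apply Doob's inequality on the ranges $2^i-1\le t_k-t_j\le2^{i+1}$. The maximum then exceeds $y$ with probability at most

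$$CA\sum_{i\ge0}\frac{2^i}{(y+c_1(2^i-1))^2}.$$

This tends to zero as $y\to\infty$, uniformly in $k$. Tightness follows.

Next, define $m^{(k)}(t)=m_j$ for $t_j\le t_k+t<t_{j+1}$. By Eq. 18 for $V$, these processes stay in compact sets with high probability on bounded time intervals. For $f\in C_c^\infty$, the shifted martingales in Eq. 18 have uniformly vanishing jumps and asymptotically Lipschitz predictable variations. They are therefore tight, and their limits are continuous local martingales [11, VI.4.13 and IX.1.17]. Consequently, the processes $m^{(k)}$ are tight, and every limit is a continuous solution of the martingale problem for $\mathcal L$.

Let $\nu$ be a limit point of the distributions of $m_k$. Move back by $t$ units of the time $t_k$, and pass to a further subsequence. This gives

$$\nu=\nu_tT_t, \tag{21}$$

where $\nu_t$ is another limit point. The family $(\nu_t)$ is tight, so letting $t\to\infty$ yields $\nu=\pi$. Thus $m_k$ converges in distribution to $\pi$.

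The same distribution is seen along a single run. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Apply Eq. 19 to $f=\chi(V-j)\ge0$ for integers $j\ge V_0$. Since $L|\nabla V|^2$ is bounded,

$$2c_1\,\pi_k(V>j+1)\le C\,\pi_k(j<V\le j+1)+o(1),$$

with $C$ independent of $j$. Hence $\limsup_k\pi_k(V>j)$ decays geometrically in $j$, and $(\pi_k)$ is almost surely tight. Now apply Eq. 19 to a countable dense family in $C_c^\infty$. Every limit point of $(\pi_k)$ is invariant, so $\pi_k\to\pi$ almost surely.

**Case II: $\limsup_{|\mu|\to\infty}w<p-2$.** Choose a smooth function $\psi$ on $[0,\infty)$ that equals $0$ near the origin and $-1$ near infinity. Take it so large in between that

$$p+2\psi(|\mu|^2)-w(\mu)\ge c\quad\text{for all }\mu.$$

Set $f(\mu)=F(|\mu|^2)$, where $F'(x)=\exp\int_0^x\psi(y)\,dy/y$. Then $f\in\mathcal C$ and $F'(|\mu|^2)\ge c\langle\mu\rangle^{-2}$. Moreover,

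$$\mathcal Lf=a^2L\,F'(|\mu|^2)\,\big(p+2\psi(|\mu|^2)-w\big)\ge c$$

everywhere. By Eq. 19, almost surely $|m_k|\ge e^{ct_k}$ for all large $k$.

### 3.5 The limit density

Suppose that $\tilde L=\kappa L$, which by Eq. 10 is the case when $R=0$. Put $\beta=1+\kappa/a$. By Eq. 12, $w\to2\beta-2$ at infinity. Thus Case I is $p<2\beta$, and Case II is $p>2\beta$. The generator becomes

$$\mathcal Lf=\frac{a^2}2L^\beta\operatorname{div}\big(L^{1-\beta}P\nabla f\big).$$

The diffusion killed on leaving a ball is therefore symmetric with respect to $\pi^*(d\mu)=L^{-\beta}d\mu$. Letting the ball grow shows that $T_t$ is symmetric. Since $T_t1=1$, the measure $\pi^*$ is invariant.

Suppose an invariant probability $\pi$ exists. For a nonzero continuous $\varphi\ge0$ with compact support, Fatou's lemma gives

$$\pi^*(\varphi)=\lim_{t\to\infty}\pi^*(T_t\varphi)\ge\pi(\varphi)\,\pi^*(\mathbb R^p).$$

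Thus $\pi^*$ is finite, and $\pi$ is its normalization.

Because $L$ is comparable to $\langle\mu\rangle^2$, the measure $\pi^*$ is infinite when $p=2\beta$. In this case, $m_k$ cannot converge in distribution. Indeed, the derivation of Eq. 21 used only tightness, so a limit would be an invariant probability. We can now formulate the main result.

**Theorem 1** *Consider the filter given by Eqs. 1–3 under (A1)–(A4), with $R=0$ and $N_e\ge N_d+3$. Let $\beta=1+(N_e-N_d-2)/a$, so that $\beta=N_e-N_d-1$ without damping. Then $X_k\to0$ almost surely, and the following hold.*

1. *If $p<2\beta$, the ensemble mean $m_k$ converges in distribution to*
$$\pi(d\mu)=\frac{L(\mu)^{-\beta}\,d\mu}{\int L(x)^{-\beta}\,dx}. \tag{22}$$
*The weighted empirical distributions $\pi_k$ converge weakly to $\pi$ almost surely.*
2. *If $p=2\beta$, then $m_k$ does not converge in distribution.*
3. *If $p>2\beta$, then $|m_k|\to\infty$ almost surely.*

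For general $R$, Eqs. 10 and 12 give $\liminf w\ge2\beta-2$. Hence $p<2\beta$ still implies Case I. Multiplying $P$ by a positive scalar only changes the time scale of the diffusion.

If $\eta\sim\mathcal N(0,Q)$ and $R=\lambda Q$, then $\zeta$ is independent of $Y$. By orthogonal invariance, $\mathbb EW$ and $\mathbb E\widetilde W$ are both multiples of $Q^{-1}$. Thus $\tilde L=\kappa_\lambda L$, and taking traces gives

$$\kappa_\lambda=\frac{\mathbb E\Big[\Big(n-\sum_i\frac{x_i}{x_i+n\lambda}\Big)\sum_i\frac1{x_i+n\lambda}\Big]}{\mathbb E\sum_i\frac{x_i}{(x_i+n\lambda)^2}}-1, \tag{23}$$

where the $x_i$ are the eigenvalues of a Wishart matrix $W_{N_d}(n,I)$. The argument for Theorem 1 applies with this constant.

**Theorem 2** *Assume (A1)–(A4) and $N_e\ge N_d+3$, and let $R\ge0$ be arbitrary.*

1. *If $p<2\beta$, with $\beta$ as in Theorem 1, then $m_k$ converges in distribution to the invariant probability of the diffusion in Eq. 17, and $\pi_k$ converges to it almost surely. The limit has a density and full support. It does not depend on the initial ensemble, on $\alpha$, on $\rho$, or on a scalar factor in $\Gamma$.*
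2. *If $\eta\sim\mathcal N(0,Q)$ and $R=\lambda Q$ with $\lambda\ge0$, all conclusions of Theorem 1 hold with $\beta=1+\kappa_\lambda/a$.*

## 4 Examples

In all three examples, $R=0$ and the sample mean of the model errors is subtracted, so that $\zeta=0$.

### 4.1 Example 1: repeating the Gaussian update

Let $g_k(\mu)=H_k\mu$ with periodic $H_k$, and let $\eta\sim\mathcal N(0,Q)$ and $a=1$. Let $d_k=H_k\mu^\dagger+\eta_k^\dagger$, where the $\eta_k^\dagger$ are independent copies of $\eta$. Assume that the period average $J$ of $H_k^TQ^{-1}H_k$ is positive definite. For almost every data record, (A3) and (A4) hold with

$$\kappa L(\mu)=N_d+(\mu-\mu^\dagger)^TJ(\mu-\mu^\dagger).$$

For a nondegenerate Gaussian prior, the Kalman mean $m_k^{\rm KF}$ tends to $\mu^\dagger$, and its covariance is $(kJ)^{-1}+O(k^{-2})$.

Put $\nu=2(N_e-N_d-1)-p$. If $\nu>0$, Eq. 22 is a multivariate Student distribution. For the energy norm and the Euclidean norm of the sampling error, we obtain the limits in distribution

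$$\big|J^{1/2}(m_k-m_k^{\rm KF})\big|^2\Rightarrow N_d\frac{\chi_p^2}{\chi_\nu^2},\qquad \big|m_k-m_k^{\rm KF}\big|^2\Rightarrow N_d\frac{\sum_{i=1}^p\chi_{1,i}^2/\lambda_i(J)}{\chi_\nu^2}. \tag{24}$$

The $\chi^2$ variables in each ratio are independent, and the $\lambda_i(J)$ are the eigenvalues of $J$. These are the long-run counterparts of the two theorems in [13].

One admissible choice is $\rho=0$, Gaussian $\Xi_k$, and $\gamma_k\Gamma_k$ equal to the exact Kalman covariance. Every redrawn forecast ensemble is then a recentered Gaussian sample with the correct covariance, as in [13]. Even so, the error does not vanish.

For $\nu>2$, the limit distribution has covariance $N_dJ^{-1}/(\nu-2)$. This equals $(kJ)^{-1}$ when $kN_d=\nu-2$. An infinite record therefore gives the accuracy of fewer than $2N_e$ scalar data. For instance, with $N_e=100$, $N_d=40$ and $p=20$, the long-run accuracy is that of 2.4 exact updates. With the same ensemble and $p\ge119$, the mean diverges almost surely. The threshold involves the actual number of parameters, however fast the eigenvalues of $\Gamma$ decay.

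### 4.2 Example 2: a nonlinear dynamical model

Consider a model $x_k=F(x_{k-1},\mu)+\eta_k$ whose state is observed without error, so that $d_k=x_k$. Apply the undamped EnKF to the extended state $(x,\mu)$, and maintain the parameter spread by Eq. 3. The analysis sets the state of every member equal to $d_k$. The parameters therefore follow Eqs. 1–3 with $g_k=F(d_{k-1},\cdot)$.

Let the simulated errors be Gaussian, and suppose that the record satisfies (A3) and (A4). Then $\kappa L$ is the long-run mean square error of the one-step prediction, weighted by $Q^{-1}$. It does not depend on $N_e$. When $p<2(N_e-N_d-1)$, the mean visits a neighborhood of every local minimum, with weighted frequencies given by Eq. 22. If one then lets $N_e\to\infty$, the limit distribution concentrates on the global minimizers, whatever the initial ensemble.

### 4.3 Example 3: exact posterior sampling

For nonlinear models, the large-ensemble limit of the EnKF is generally not Bayesian [16]. Theorem 1 shows that the sampling error of a finite ensemble can produce the exact posterior.

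Let $g:\mathbb R^p\to\mathbb R^{N_o}$ be $C^2$ and bounded, with bounded first and second derivatives. Consider the regression model

$$d\mid\mu,\sigma^2\sim\mathcal N(g(\mu),\sigma^2I),\qquad \mu\mid\sigma^2\sim\mathcal N(0,\sigma^2I),\qquad \nu_0/\sigma^2\sim\chi^2_{\nu_0},$$

where $\nu_0>0$. Integrating out $\sigma^2$ gives the posterior density

$$f(\mu\mid d)\propto\big(\nu_0+|\mu|^2+|d-g(\mu)|^2\big)^{-(\nu_0+N_o+p)/2}. \tag{25}$$

Run the filter with $N_d=1$, cycling through the following scalar data:

- the $N_o$ components of $d$, predicted by the components of $g$;
- the value $0$ for each of the $p$ coordinates of $\mu$;
- the value $\sqrt{\nu_0}$, with forward model zero.

Assumptions (A3) and (A4) hold, and $L$ is proportional to the expression in parentheses in Eq. 25. Matching the exponents gives $2\beta=\nu_0+N_o+p>p$. Theorem 1 now yields the following.

**Corollary 1** *In this setting, assume (A1) and (A2), and choose*

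$$4\le N_e\le2+\frac{\nu_0+N_o+p}2,\qquad a=\frac{2(N_e-3)}{\nu_0+N_o+p-2}.$$

*Then $m_k$ converges in distribution to the posterior in Eq. 25, and $\pi_k$ converges to it almost surely.*

If $N_e$ equals the upper bound, no damping is needed. With damping, four members suffice however large $p$ is, and the posterior may be multimodal. We make no claim about computational efficiency.

A small ensemble is also used as a gradient estimator in the derivative-free sampler of [20], which adds separate Langevin noise. The use of an algorithm's own noise for approximate Bayesian inference appears in [17]. Here the mean receives no noise other than the error in the EnKF gain.

## 5 Summary and outlook

We have derived the long-run sampling error distribution of the EnKF for static parameters at a fixed ensemble size, under (A1)–(A4). With negligible measurement errors and no damping, its density is proportional to the mean square misfit raised to the power $-(N_e-N_d-1)$. The limit exists exactly when $N_e>N_d+1+p/2$. The inflation schemes in Eq. 3 change neither the limit nor the threshold, whereas damping changes both. Measurement errors preserve convergence below this threshold, and the density remains explicit for Gaussian errors with proportional covariances.

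Several questions remain open. The model errors must be additive and freshly drawn, so unobserved dynamical states carried by the ensemble are not covered. Localization, purely multiplicative inflation and a spread that does not tend to zero are also outside the analysis. For general measurement errors we have no closed formula for the density, and we have not obtained a rate of convergence.
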